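# A Short Proof of Convergence to Nash Equilibrium in (Markov) Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Wang and Yu (2024) proposed a Frank-Wolfe algorithm for Markov potential games with bandit feedback. Their main theorem bounds its Nash regret by $O(T^{4/5})$. We give a short, self-contained proof, for the same algorithm and under the same assumptions. It measures every error in one seminorm, obtains smoothness from a coupling, and covers all nonincreasing step sizes at once. With retuned parameters it gives the published bound for every horizon, with better dependence on the game. With the original parameters it gives the published bound with one factor $n^{3/2}$ replaced by $n^{5/2}$, where $n$ is the number of players. An example shows that this correction is necessary. A second example refutes the accompanying claim of sublinear regret against arbitrary opponents.

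## 1 Introduction

A Nash equilibrium is a profile of strategies that no player can improve on alone. In a potential game, one function records the effect of every unilateral change (Monderer and Shapley, 1996), so players can approach an equilibrium by descending it. Markov potential games extend this structure to play over many steps (Leonardos et al., 2022).

Dong, Wang and Yu (2024), henceforth DWY, study players who see only the state and their own actions and costs. Each player keeps a running average of gradient estimates with rate $\rho_t$, takes Frank-Wolfe steps of length $\eta_t$, and explores with probability $\mu$. Their main result, Theorem 4.1, takes

$$\eta_t=\frac{\kappa}{n^{3/2}m\,t^{4/5}},\qquad \rho_t=\frac{4\mu^{1/3}}{n^{1/3}m^{2/3}t^{8/15}},\qquad \mu=\min\Big\{\frac1{m^2n},\frac{\kappa^{4/3}}{n^{7/8}m^{1/4}T^{1/5}}\Big\} \tag{1}$$

and states that the expected Nash regret is

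$$O\Big(\Big(\frac{n^{3/2}m}{\kappa^3}+\frac{n^{5/8}m^{3/4}S}{\kappa^{25/9}}\Big)D_\infty T^{4/5}\Big). \tag{2}$$

Their proof imports four results: Lipschitz continuity of the values, smoothness, gradient domination, and the moments of the estimator. It then combines a descent inequality with an induction on the squared estimation error. That induction assumes $\mu\ge1/(m^2n)$, which (1) violates for large $T$.

Our proof imports none of these results and needs no such induction. It rests on three observations.

1. The algorithm and the Nash gap use a gradient only to compare two policies. We therefore measure a vector by the most it can change such a comparison.
2. The policies actually played, exploration included, themselves take Frank-Wolfe steps. Each step changes an action with probability at most $\eta_t$, so a union bound gives smoothness.
3. The running average is close to the gradient along the whole next step. The mean value theorem then turns the Nash gap directly into a decrease of the potential.

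Table 1 lists the consequences. The bound (2) holds after retuning, and the rate $T^{4/5}$ holds for the parameters (1). The exact pairing of (1) with (2) is false, so no proof can recover it.

**Table 1.** Expected Nash regret divided by $T^{4/5}$, up to absolute constants. There are $n$ players, at most $m$ actions per player and $S$ states. The least stopping probability is $\kappa$, the mismatch coefficient is $D_\infty$, and $L$ is a smoothness constant.

| Result | Game | Parameters | Bound |
|---|---|---|---|
| DWY, Theorem 4.1, as stated | Markov potential | (1) | $D_\infty(n^{3/2}m\kappa^{-3}+n^{5/8}m^{3/4}S\kappa^{-25/9})$ |
| Corollary 1 | Markov potential | retuned | $D_\infty(n^{3/2}+(n^2m^2S)^{1/3})\kappa^{-2}$ |
| Corollary 2(a) | Markov potential | (1) | $D_\infty(n^{5/2}m\kappa^{-3}+n^{5/8}m^{3/4}S\kappa^{-25/9})$ |
| DWY, Theorem 3.1 | potential | (6) | $mn^{15/8}L+n^{5/2}$ |
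| Corollary 2(b) | potential | (6) | $mn^{3/2}$ |

## 2 Related Works

**Potential games and Markov potential games.** Cui et al. (2022) used Frank-Wolfe steps to bound the Nash regret in congestion games. Leonardos et al. (2022) and Ding et al. (2022) analyzed projected gradient methods in Markov potential games. Etesami (2026a,b) proved high-probability bounds for other update rules in approximate potential games. We know of no proof of the DWY theorem besides the original.

**Frank-Wolfe with momentum.** The squared-error recursion in DWY goes back to Mokhtari et al. (2020). Pethick et al. (2025) treat nonconvex objectives in general norms. Such results take smoothness and a noise bound as hypotheses. Our Lemma 2 follows Cutkosky and Mehta (2020), who unroll the average into an initial error, noise and drift. We unroll it over a window only, which accommodates varying rates.

**Policy optimization.** The performance difference identity and the coupling for mixtures of policies are due to Kakade and Langford (2002). The gradient domination argument is that of Agarwal et al. (2021). Dimension-free smoothness for one agent appears in Brukhim et al. (2022) and Sherman et al. (2025). Daskalakis et al. (2020) bound the variance of the estimator, and the span seminorm is standard in dynamic programming. Our contribution is the short route through these ideas, together with the two counterexamples.

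## 3 Nash Regret for Markov Potential Games

### 3.1 Markov Potential Games

There are $n$ players and $S$ states, and each player has at most $m$ actions. Let $\Pi$ be the set of profiles $x=(x_i(a\mid s))_{i,s,a}$ of stationary policies. Throughout, $O(\cdot)$ hides only absolute constants.

**Learning protocol.** An episode starts at $s^0\sim\mu_0$. At step $h$, the players independently draw $a_i^h\sim x_i(\cdot\mid s^h)$. They receive random costs $C_i^h\in[0,1]$ whose law depends on the state and joint action. The episode then stops with a probability $\kappa_{s^h,a^h}\ge\kappa>0$, and otherwise makes a Markov transition. Let $H$ be the last step, and put $C_i^h=0$ for $h>H$. Ordinary potential games are the case $S=\kappa=1$.

**Value function and potential function.** Under a profile $x$, let $V_i(x)$ be the expected total cost of player $i$. Let $V_i^x(s)$ be the same cost from state $s$, and $Q_i^x(s,a)$ the cost when, in addition, her first action is $a$. All three lie in $[0,1/\kappa]$. Let $\nu^x(s)$ be the expected number of visits to $s$. Then $\nu^x\ge\mu_0$ and $\sum_s\nu^x(s)\le1/\kappa$.

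The game has a potential $\Phi$, meaning that $\Phi(y)-\Phi(x)=V_i(y)-V_i(x)$ whenever $x$ and $y$ differ only in player $i$. Changing one player at a time shows that, after adding a constant, $0\le\Phi\le n/\kappa$.

**Solution concepts.** For the played profiles $x^1,\dots,x^T$, define

$$\operatorname{gap}(x)=\max_i\Big(V_i(x)-\min_{y_i}V_i(y_i,x_{-i})\Big),\qquad \text{Nash-regret}(T)=\sum_{t=1}^T\operatorname{gap}(x^t).$$

Always $\operatorname{gap}(x)\le1/\kappa$. Fix a best response $y_i$ for each $i$ and $x_{-i}$. As in DWY, $D_\infty$ is the least constant such that $\nu^{(y_i,x_{-i})}\le D_\infty\mu_0$ for all of them. It is at least $1$, with equality when $S=\kappa=1$.

### 3.2 Algorithm and Analysis

For $u\in\Pi$, write $\tilde u=(1-\mu)u+\mu\cdot\mathrm{unif}$, where $\mathrm{unif}$ is the uniform profile.

> **Algorithm 1** (Algorithm 2 of DWY). Start from any $\pi^1\in\Pi$ and $d^0=0$. For $t=1,\dots,T$:
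>
> 1. Play one episode with $x^t=\tilde\pi^t$.
> 2. Set $\displaystyle \hat g_i^t(s,a)=\Big(\sum_{k\le H}C_i^k\Big)\sum_{h\le H}\frac{\mathbf 1\{s^h=s,\ a_i^h=a\}}{x_i^t(a\mid s)}$.
> 3. Set $d^t=(1-\rho_t)d^{t-1}+\rho_t\hat g^t$.
> 4. Choose $v^t\in\arg\min_{v\in\Pi}\langle d^t,v\rangle$ and set $\pi^{t+1}=(1-\eta_t)\pi^t+\eta_tv^t$.

Every line separates over the players. DWY leave $d^0$ unspecified. In line 2 we read their score function as that of the sampled policy, which their analysis requires. For $S=\kappa=1$ this is their Algorithm 1.

**Theorem 1 (Nash regret).** *Let $\mu\in(0,1]$, and let $\eta_t,\rho_t\in(0,1]$ be deterministic and nonincreasing. Put*

$$\Lambda=\frac{4n^2}{\kappa^3},\qquad \sigma=\frac{12nm\sqrt S}{\kappa^2\sqrt\mu},\qquad \ell=\Big\lceil\frac1{\rho_T}\ln\frac1{\rho_T}\Big\rceil.$$

*Then Algorithm 1 satisfies*

$$\mathbb E[\text{Nash-regret}(T)]\le\frac\ell\kappa+D_\infty\Big(\frac n{\kappa\eta_T}+\frac{\mu T}{\kappa^2}+\frac{2\Lambda}{\rho_T}\sum_{t=1}^T\eta_t+6\sigma\sum_{t=1}^T\sqrt{\rho_t}\Big). \tag{3}$$

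**Corollary 1.** *Let $b=(n^2m^2S)^{1/3}$. Take $\eta_t=\kappa n^{-1/2}t^{-4/5}$, $\rho_t=t^{-3/5}$ and $\mu=\min\{1,bT^{-1/5}\}$. For every $T\ge1$,*

$$\mathbb E[\text{Nash-regret}(T)]=O\big((n^{3/2}+b)\,\kappa^{-2}D_\infty T^{4/5}\big).$$

**Remark 1.** Since $b\le nm+S$, this implies the bound (2). As in DWY, the parameters do not involve $D_\infty$.

The proof uses the seminorm

$$\|f\|=\max_{u,v\in\Pi}\langle f,u-v\rangle=\sum_{i,s}\Big(\max_af_i(s,a)-\min_af_i(s,a)\Big)\le\sqrt{2nS}\,\|f\|_2 \tag{4}$$

and the vector $g(x)$ with entries $g_i(x)(s,a)=\nu^x(s)Q_i^x(s,a)$. For every policy $u_i$ we have $0\le\langle g_i(x),u_i\rangle\le\kappa^{-2}$, and hence $\|g(x)\|\le\sigma$. The played profiles satisfy

$$x^{t+1}=(1-\eta_t)x^t+\eta_t\tilde v^t. \tag{5}$$

We need two lemmas. Appendix A proves both from the definitions.

**Lemma 1 (Gradient).** *Let $x,z\in\Pi$ and $\eta\in[0,1]$.*

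*(a) The vector $g(x)$ is a gradient of $\Phi$ on $\Pi$, and $\operatorname{gap}(x)\le D_\infty\max_{i,u_i}\langle g_i(x),x_i-u_i\rangle$.*

*(b) $\|g((1-\eta)x+\eta z)-g(x)\|\le\Lambda\eta$.*

*(c) Let $\mathbb E_t$ denote expectation given the episodes before $t$. Then $\|\mathbb E_t\hat g^t-g(x^t)\|=0$ and $2nS\,\mathbb E_t\|\hat g^t\|_2^2\le\sigma^2$.*

**Lemma 2 (Estimation error).** *Let $\varepsilon_t$ be the maximum of $\|d^t-g(z)\|$ over $z$ in the segment $[x^t,x^{t+1}]$. For $1\le r\le t$,*

$$\mathbb E\varepsilon_t\le2\sigma(1-\rho_t)^{t-r}+\sigma\sqrt{\rho_r}+\Lambda\eta_r/\rho_t.$$

*Proof of Theorem 1.* By (5) and the mean value theorem, some $z\in[x^t,x^{t+1}]$ satisfies $\Phi(x^t)-\Phi(x^{t+1})=\eta_t\langle g(z),x^t-\tilde v^t\rangle$. Fix a player $i$ and a policy $u_i$, and let $u=(u_i,\pi_{-i}^t)$. Then $\tilde u$ differs from $x^t$ only in player $i$, and

$$\begin{aligned}
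\langle g_i(x^t),x_i^t-u_i\rangle-\mu/\kappa^2
&\le\langle g(x^t),x^t-\tilde u\rangle\\
&\le\langle d^t,x^t-\tilde u\rangle+\varepsilon_t\\
&\le\langle d^t,x^t-\tilde v^t\rangle+\varepsilon_t\\
&\le\frac{\Phi(x^t)-\Phi(x^{t+1})}{\eta_t}+2\varepsilon_t.
\end{aligned}$$

The first line uses $\tilde u_i-u_i=\mu(\mathrm{unif}_i-u_i)$. The third uses the choice of $v^t$, and the other two use the definition of $\varepsilon_t$. By Lemma 1(a),

$$\operatorname{gap}(x^t)\le D_\infty\Big(\frac{\Phi(x^t)-\Phi(x^{t+1})}{\eta_t}+\frac\mu{\kappa^2}+2\varepsilon_t\Big).$$

The first $\ell$ episodes contribute at most $\ell/\kappa$ to the regret. Sum the last display over the remaining episodes. Since $0\le\Phi\le n/\kappa$ and $1/\eta_t$ is nondecreasing, summation by parts bounds the potential terms by $n/(\kappa\eta_T)$.

For the errors, use Lemma 2 with $r=t-\ell$. The choice of $\ell$ gives $(1-\rho_t)^\ell\le\rho_T\le\sqrt{\rho_r}$, so $\mathbb E\varepsilon_t\le3\sigma\sqrt{\rho_r}+\Lambda\eta_r/\rho_T$. Summing proves (3). ∎

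*Proof of Corollary 1.* If $\mu=1$, the regret is at most $T/\kappa\le bT^{4/5}/\kappa$. Otherwise use $\sum_{t\le T}t^{-c}\le T^{1-c}/(1-c)$ for $0\le c<1$. Apart from the factor $D_\infty$, the five terms of (3) are $O(\kappa^{-2}T^{4/5})$ times $1$, $n^{3/2}$, $b$, $n^{3/2}$ and $b$, respectively. ∎

## 4 Guarantees for the Original Parameters

Nothing in this section is needed for Theorem 1 or Corollary 1. Besides (1), DWY use the following parameters for potential games:

$$\eta_t=\frac1{\sqrt n\,t^{4/5}},\qquad \rho_t=\frac{4(\mu nm)^{1/3}}{t^{8/15}},\qquad \mu=\min\Big\{\frac1{mn},\frac m{n^{1/8}T^{1/5}}\Big\}. \tag{6}$$

**Corollary 2.** *The following hold for every $T\ge1$.*

*(a) With the parameters (1), the expected Nash regret is $O((B_1+B_2)D_\infty T^{4/5})$, where $B_1=n^{5/2}m\kappa^{-3}$ and $B_2=n^{5/8}m^{3/4}S\kappa^{-25/9}$.*

*(b) In a potential game with the parameters (6), it is $O(mn^{3/2}T^{4/5})$.*

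**Remark 2.** Part (b) implies Theorem 3.1 of DWY with the convention $L\ge1$. Some such convention is needed. With one player $L=0$ is a valid smoothness constant, yet exploration alone can cost order $mT^{4/5}$.

Part (a) has an extra factor $n$ in the first term of (2). The original proof bounds the potential by $1/\kappa$, whereas its range can be of order $n/\kappa$. The extra factor cannot be removed.

**Proposition 1 (Dependence on $n$).** *For every large $n$ there are a game with $S=\kappa=D_\infty=1$ and $m=32$, and a horizon $T=\Theta(n^{25/2})$, with the following property. Algorithm 1 with the parameters (1) and uniform $\pi^1$ has expected Nash regret $\Omega(n^{5/2}T^{4/5})$.*

Theorems 3.2 and 4.2 of DWY also claim $O(T^{4/5})$ regret, relative to the best fixed policy, against arbitrary opponents. Their recursion evaluates a player's next policy against the opponents' current policy, and then treats this as her performance in the next round. The claim fails even for opponents who fix their play in advance.

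**Proposition 2 (Individual regret).** *There is a $2\times2$ potential game with the following property. For each $T$, some fixed sequence of opposing actions forces expected regret at least $T/8-o(T)$ on a player who runs Algorithm 1 with (1) or (6).*

The proofs are in Appendices B and C.

## 5 Conclusion

The $O(T^{4/5})$ Nash regret of Frank-Wolfe with exploration follows from one chain of four inequalities and two elementary lemmas. The argument treats potential games and Markov potential games together. After retuning, it also improves the dependence on the game. The guarantee relies on all players moving slowly, and the algorithm is not no-regret against arbitrary opponents.

## Appendix A: Analysis for Markov Potential Games

### A.1 Proof of Lemma 1

**(a)** Let $y$ differ from $x$ only in player $i$. Along an episode played with $y$, sum $C_i^h+V_i^x(s^{h+1})-V_i^x(s^h)$ over $h\le H$, with $V_i^x(s^{H+1})=0$. The values telescope, and taking expectations gives

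$$\Phi(y)-\Phi(x)=V_i(y)-V_i(x)=\sum_s\nu^y(s)\big\langle Q_i^x(s,\cdot),\,y_i(\cdot\mid s)-x_i(\cdot\mid s)\big\rangle. \tag{7}$$

Both $\nu^x$ and $Q_i^x$ are continuous in $x$, being uniformly convergent series of polynomials. Applying (7) to one player at a time therefore gives $\Phi(y)-\Phi(x)=\langle g(x),y-x\rangle+o(\|y-x\|_2)$ for general $y\to x$ in $\Pi$.

Now let $y_i$ in (7) be the fixed best response, and put $\delta(s)=V_i^x(s)-\min_aQ_i^x(s,a)\ge0$. Since $\nu^y\le D_\infty\mu_0\le D_\infty\nu^x$,

$$V_i(x)-V_i(y)\le\sum_s\nu^y(s)\delta(s)\le D_\infty\sum_s\nu^x(s)\delta(s)=D_\infty\max_{u_i}\langle g_i(x),x_i-u_i\rangle.$$

**(b)** Fix $i$ and $u_i$. Consider an episode that follows $x$, except that player $i$ uses $u_i$ at step $h$. Let $c_{hk}(x)$ be her expected cost at step $k$. By the definitions of $\nu$ and $Q$,

$$\langle g_i(x),u_i\rangle=\sum_{0\le h\le k}c_{hk}(x).$$

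To play $y=(1-\eta)x+\eta z$, each player at each step tosses a coin that selects $z$ with probability $\eta$. Run the episodes for $x$ and $y$ with shared randomness. In particular, each stops at step $j$ if a common uniform variable $U_j$ is at most its stopping probability.

The two costs at step $k$ can differ only if one of the first $n(k+1)$ coins selects $z$ and $U_0,\dots,U_{k-1}$ all exceed $\kappa$. These events are independent, so $|c_{hk}(y)-c_{hk}(x)|\le n(k+1)\eta(1-\kappa)^k$. Hence

$$|\langle g_i(y)-g_i(x),u_i\rangle|\le n\eta\sum_{k\ge0}(k+1)^2(1-\kappa)^k\le 2n\eta/\kappa^3.$$

The maximum in (4) involves two policies for each of $n$ players, which gives (b).

**(c)** Condition on the earlier episodes and drop the index $t$. Write $\hat g_i=\sum_{h,k\ge0}X_{hk}$, where

$$X_{hk}(s,a)=C_i^k\,\mathbf 1\{H\ge h,\ s^h=s,\ a_i^h=a\}/x_i(a\mid s).$$

For fixed $h$, the terms with $k\ge h$ have total mean $\Pr(H\ge h,s^h=s)\,Q_i^x(s,a)$. These means sum over $h$ to $g_i(x)(s,a)$. A term with $k<h$ has mean $\mathbb E[C_i^k\mathbf 1\{H\ge h,s^h=s\}]$. This does not depend on $a$, so it has seminorm zero. The first claim follows.

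The vector $X_{hk}$ has at most one nonzero entry, and it vanishes unless $H\ge\max(h,k)$. Each step is survived with probability at most $1-\kappa$, whatever the actions. Since $x_i(a\mid s)\ge\mu/m$,

$$\mathbb E\|X_{hk}\|_2^2\le(1-\kappa)^{\max(h,k)}\max_s\sum_a\frac1{x_i(a\mid s)}\le(1-\kappa)^{\max(h,k)}\frac{m^2}\mu.$$

There are $2j+1$ pairs with $\max(h,k)=j$. Minkowski's inequality gives

$$\big(\mathbb E\|\hat g_i\|_2^2\big)^{1/2}\le\frac m{\sqrt\mu}\sum_{j\ge0}(2j+1)(1-\kappa/2)^j\le\frac{8m}{\kappa^2\sqrt\mu}.$$

Square and sum over $i$ to obtain the second claim. ∎

### A.2 Proof of Lemma 2

Unrolling line 3 of the algorithm gives $d^t=w_rd^r+\sum_{k=r+1}^tw_k\hat g^k$. The weights are deterministic and nonnegative, and they sum to $1$. They satisfy $w_k\le\rho_r$ for $k>r$, and

$$w_r+\dots+w_j=\prod_{k=j+1}^t(1-\rho_k)\le(1-\rho_t)^{t-j}\qquad(r\le j\le t).$$

Let $M=\sum_{k=r+1}^tw_k(\hat g^k-\mathbb E_k\hat g^k)$. By Lemma 1(c), every $z\in[x^t,x^{t+1}]$ satisfies

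$$\|d^t-g(z)\|\le w_r\|d^r-g(x^r)\|+\|M\|+\sum_{k=r}^tw_k\|g(x^k)-g(z)\|. \tag{8}$$

The vector $d^r$ is a fixed convex combination of $0,\hat g^1,\dots,\hat g^r$, so $\mathbb E\|d^r\|\le\sigma$ by (4) and Lemma 1(c). The first term thus has mean at most $2\sigma(1-\rho_t)^{t-r}$.

The summands of $M$ are martingale differences and hence orthogonal. Therefore $\mathbb E\|M\|\le\sigma(\sum_{k>r}w_k^2)^{1/2}\le\sigma\sqrt{\rho_r}$.

By (5) and Lemma 1(b), $\|g(x^k)-g(z)\|\le\Lambda(\eta_k+\dots+\eta_t)$. So, for every $z$, the last term is at most $\Lambda\sum_{j=r}^t\eta_j(w_r+\dots+w_j)\le\Lambda\eta_r/\rho_t$. ∎

## Appendix B: Analysis for the Original Parameters

### B.1 Proof of Corollary 2

**(a)** The regret is at most $T/\kappa$, so we may assume $T^{1/5}\ge64\kappa B_1$. Then $\mu\le1/64$, and so $\rho_1\le1$. Also $1/\mu\le nm\kappa^{-2}T^{1/5}$, which gives $1/\rho_T\le nmT^{3/5}/\kappa\le T$. Hence the first four terms of (3), apart from the factor $D_\infty$, are $O(B_1T^{4/5})$.

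If the second entry attains the minimum defining $\mu$, the last term is

$$O(\sigma T\sqrt{\rho_T})=O\big(n^{9/8}m^{3/4}S^{1/2}\kappa^{-22/9}T^{4/5}\big)=O\big(\sqrt{B_1B_2}\,T^{4/5}\big).$$

This leaves the short horizons for which $\mu=1/(m^2n)$. There $m\rho_T/\mu=4n^{1/3}m^{5/3}T^{-8/15}\le4$. Lemma 3 below replaces the last term by $O(n^{7/6}m^{13/12}S^{3/4}\kappa^{-2}T^{11/15})$. This is $O(B_2T^{4/5})$ because $T^{1/15}\ge n^{5/6}m^{1/3}$.

**(b)** We may assume $T^{1/5}\ge2mn^{3/2}$. Here $\rho_t\le4t^{-8/15}$, so $\rho_t$ can exceed $1$ only for $t\le13$. We still have $\mathbb E\|d^r\|=O(\sigma)$, so Lemma 2 holds for $r\ge14$ up to a constant factor. Discarding 13 more episodes preserves (3) and Lemma 3, up to a constant factor and an additive constant.

Since $\mu nm\ge T^{-1/5}$, we have $\rho_T\ge T^{-3/5}$. The first four terms of (3) are therefore $O((n^{3/2}+m)T^{4/5})$. Since $1/\mu\le n^{1/8}T^{1/5}$, we have $m\rho_T/\mu\le4n^{5/12}m^{4/3}T^{-2/5}\le4$. Lemma 3 replaces the last term by $O(n^{29/24}m^{11/12}T^{4/5})$. ∎

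### B.2 Auxiliary Lemma

**Lemma 3.** *Let $q=m/\mu$. If $\rho_t$ is proportional to $t^{-8/15}$ and $q\rho_T\le4$, the term $6\sigma\sum_t\sqrt{\rho_t}$ in (3) may be replaced by $O(nS^{3/4}m^{1/4}\kappa^{-2}T\sqrt{q\rho_T})$.*

*Proof.* We bound $M$ in (8) by fourth moments. Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that martingale differences $Y_k$ satisfy

$$\mathbb E\Big(\sum_kY_k\Big)^4\le C\,\mathbb E\Big(\sum_k\mathbb E_kY_k^2\Big)^2+C\sum_k\mathbb EY_k^4,$$

where $\mathbb E_k$ conditions on the past and $C$ is an absolute constant.

Fix $i$ and $a$, and let $p\in\{2,4\}$. As in Lemma 1(c), $\mathbb E\sum_sX_{hk}(s,a)^p\le(1-\kappa)^{\max(h,k)}q^{p-1}$. Minkowski's inequality then gives $\mathbb E_t\sum_s\hat g_i^t(s,a)^p=O(q^{p-1}\kappa^{-2p})$, and the same holds after centering.

Apply Rosenthal's inequality to each $M_i(s,a)$ and sum over $s$, using $\sum_{k>r}w_k^p\le\rho_r^{p-1}$. This gives $\sum_s\mathbb EM_i(s,a)^4=O(((q\rho_r)^2+(q\rho_r)^3)\kappa^{-8})$. By Hölder's inequality,

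$$\mathbb E\|M\|\le2S^{3/4}\sum_i\Big(\sum_{s,a}\mathbb EM_i(s,a)^4\Big)^{1/4}=O\Big(\frac{nS^{3/4}m^{1/4}}{\kappa^2}\big((q\rho_r)^{1/2}+(q\rho_r)^{3/4}\big)\Big).$$

Its sum over $r\le T$ has the claimed order. For $r=t-\ell$, the first term of (8) has mean at most $2\sigma\rho_T$. This is $O(n\sqrt S\kappa^{-2}\sqrt{q\rho_T})$ because $m\rho_T\le4$, so its sum also has the claimed order. ∎

## Appendix C: Analysis of the Counterexamples

### C.1 Proof of Proposition 1

We use contagion on a line, in the spirit of Morris (2000). Call one of the 32 actions *active*, and let $b_i\in\{0,1\}$ indicate that player $i$ chooses it. With $b_0=1$ and $b_{n+1}=0$, the costs and a potential are

$$c_i=\tfrac34+\tfrac12b_i\big(\tfrac12-b_{i-1}-b_{i+1}\big)\in[0,1],\qquad \Phi=\tfrac12\sum_{i=1}^nb_i\big(\tfrac12-b_{i-1}\big).$$

Let $p_i^t$ be the mean of $b_i$ under $x^t$. Take $T=\lfloor(n^{5/2}/5)^5\rfloor$, so that $\sum_{t\le T}\eta_t\le n/32$.

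*The gap is large until activity reaches player $n$.* Suppose $p_n^t\le1/8$, and let $i$ be the first player with $p_i^t<3/4$. Then $p_{i-1}^t\ge3/4$, so her active action is cheaper than the others by at least $1/8$. Thus $\operatorname{gap}(x^t)\ge1/32$.

*Large errors are rare.* Call round $t$ *bad* if $\varepsilon_t\ge1/8$. The parameters (1) give $\mu=\Theta(n^{-27/8})$, $\rho_t=\Theta(n^{-35/24}t^{-8/15})$ and $\sigma=\Theta(n^{43/16})$. Put $t_0=(n^{3/2}/10)^5$. The step sizes up to $t_0$ sum to at most $1/64$.

For $t>t_0$ we have $t\rho_t=\Omega(t^{1/4})$. Lemma 2 with $r=\lceil t/2\rceil$ then gives $\mathbb E\varepsilon_t=O(n^{47/24}t^{-4/15})$. Hence

$$\sum_{t_0<t\le T}\eta_t\Pr(t\text{ is bad})=O\big(n^{11/24}t_0^{-1/15}\big)=O(n^{-1/24}).$$

For large $n$, with probability at least $1/2$, the step sizes of all bad rounds sum to at most $1/32$. We work on this event.

*Activity spreads slowly.* Let $\tau_i$ be the first round in which $\max_{i\le j\le n}p_j^t>1/8$. Before $\tau_i$, both neighbors of any player $j>i$ are active with probability at most $1/8$. Her active action then costs at least $1/8$ more than the others, so $p_j^t$ can increase only in bad rounds. It starts at $1/32$ and is therefore at most $1/16$ in round $\tau_i$.

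A round raises $p_j^t$ by at most $\eta_t$. So the step sizes from $\tau_i$ to $\tau_{i+1}-1$ sum to at least $1/16$. Since $(n-1)/16>n/32$, we have $p_n^t\le1/8$ for all $t\le T$. The expected Nash regret is at least $T/64=\Omega(n^{5/2}T^{4/5})$. ∎

### C.2 Proof of Proposition 2

Both players have the same cost. As a vector indexed by the learner's action, it is $(0,1)$ under the opponent's first action and $(\frac12,0)$ under the second. The opponent alternates between them in blocks of $\lceil T^{7/10}\rceil$ rounds. Under (1) or (6), as $T\to\infty$,

$$\mu=\Theta(T^{-1/5}),\qquad \rho_t=\Theta(T^{-1/15}t^{-8/15}),\qquad \eta_t=\Theta(t^{-4/5}).$$

For all but $o(T)$ rounds $t$, we have $t\ge T^{9/10}$, and $r=t-\lceil T^{13/20}\rceil$ lies in the same block as $t$. The cost vector $c$ is then constant on $[r,t]$. The decomposition (8), applied to the learner alone, has no drift term and gives, uniformly in these $t$,

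$$\mathbb E\|d^t-c\|=O\big(\mu^{-1/2}(e^{-\rho_T(t-r)}+\sqrt{\rho_r})\big)=o(1).$$

In these rounds $v^t$ is the currently cheaper action with probability $1-o(1)$. Hence $\sum_t\mathbb Ev^t(1)=T/2+o(T)$.

Let $p_t=\mathbb E\pi^t(1)$. Then $\mathbb Ev^t(1)-p_t=(p_{t+1}-p_t)/\eta_t$. By summation by parts, these differences sum to $O(1/\eta_T)=o(T)$, so $\sum_tp_t=T/2+o(T)$. After round $T^{9/10}$, $p_t$ changes by $O(T^{7/10-18/25})=o(1)$ across two consecutive blocks. Thus $p_t$ sums to $T/4+o(T)$ over the blocks of each type.

Exploration changes the total cost by at most $\mu T=o(T)$. The learner's expected cost is therefore $(T/2-T/4)+T/8+o(T)=3T/8+o(T)$. Always playing the first action costs $T/4+o(T)$. ∎
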